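# The complexity of finding controllable flexible plans in discrete time without a horizon bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based planners cope with uncontrollable durations by searching for a controllable *flexible plan*. Timeline-based games generalise such plans and are 2EXPTIME-complete, but solving the game does not tell whether a plan exists. We classify the plan existence problem over discrete time, with no bound on the horizon. If a flexible plan only has to guarantee that its instances are solutions, the problem is undecidable for strong, dynamic and weak controllability, already with two state variables. If the plan must also be *committed*, that is, satisfy the rules through the same tokens in all its instances, the problem is decidable and Ackermann-complete for strong and dynamic controllability, and remains undecidable for weak controllability. Decidability rests on a method for removing the middle of a plan while preserving a dynamic control strategy.

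## 1 Introduction

A timeline-based planning problem [14] describes a system by state variables and by rules that synchronise their evolution. When the environment decides how long some activities last, a planner returns a *flexible plan*. This fixes the sequence of values of each variable and leaves their timing partly open. Such a plan is useful if it is *controllable*, meaning that it can be scheduled whatever the environment does. Controllability is *strong* if the controller fixes its times in advance, *dynamic* if it may react to what it has observed, and *weak* if it knows all durations beforehand [5, 18].

Gigante, Montanari, Cialdea Mayer, Orlandini and Reynolds [9] introduced timeline-based games as a generalisation of this approach. They showed that every dynamically controllable flexible plan gives a winning strategy, and that the converse fails. These games are 2EXPTIME-complete [10], and their controllers can be synthesised in doubly exponential time [1]. Without uncertainty, plan existence is EXPSPACE-complete [8]. None of these results covers the task that motivated the games: *given a problem with uncertainty, decide whether it has a controllable flexible plan*.

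Much is known about checking a plan that has already been found. Dynamic controllability can be checked through timed game automata [4], and in polynomial time for simple temporal networks with uncertainty [13]. Richer networks are classified in [2]. For the search itself, Cimatti, Micheli and Roveri [6] gave a complete algorithm for strongly controllable plans within a given horizon. The formulation in [9] has no such horizon. To our knowledge, its decidability was not known for any of the three forms of controllability.

This paper settles all three over discrete time. The answer depends on how a flexible plan is required to satisfy the rules. The definition in [9] asks that every instance be a solution, so different instances may satisfy a rule through different tokens. The earlier formalisation in [5] has the plan choose those tokens once and record the resulting constraints. We call plans of the latter kind *committed*.

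| Plan existence, no horizon bound | Strong | Dynamic | Weak |
|---|---|---|---|
| Arbitrary flexible plans | undecidable | undecidable | undecidable |
| Committed flexible plans | **Ackermann-complete** | **Ackermann-complete** | undecidable |

Thus games, although more general, are much easier to solve than the planning problem they generalise. There is also no primitive recursive bound on the size of the smallest committed dynamically controllable plan.

The main result is decidability in the dynamic case. A plan fixes its values before any duration is known, and its timelines can drift arbitrarily far apart from one execution to another. The finite summaries of the past used in [8, 9] are therefore insufficient. We extend them with a vector of unbounded integers that measures this drift. We then show that, when the summary at one point is dominated by the summary at a later point, the part of the plan between them can be removed.

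We use two standard tools: the closure of difference constraints under minimum and maximum (cf. [11]), and length bounds for Dickson's lemma [7, 16]. The Ackermann lower bound starts from unreliable counter machines [17]. Bozzelli et al. [3] used such machines for timeline-based planning over dense time without uncertainty. Here time is discrete, and counters are stored in the accumulated uncertainty.

Section 2 gives the definitions, and Section 3 treats arbitrary flexible plans. Section 4 introduces committed plans and proves the lower bounds. Section 5 proves the upper bound, and Section 6 lists some remaining questions.

## 2 Timeline-based planning

We use the framework of [5, 9], in a notation that separates the values of a plan from its timing. Time is discrete and numbers are written in binary.

### 2.1 Basic definitions

**Definition 1 (State variable).** A *state variable* $x$ has a finite set of values and a transition relation on them. Each value has a duration interval $[d_{\min},d_{\max}]$, with $1\le d_{\min}\le d_{\max}\le\infty$, and is tagged as *controllable* or *uncontrollable*.

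**Definition 2 (Skeleton and schedule).** A *skeleton* assigns to each variable a finite sequence of values that respects its transitions. This sequence is the *timeline* of the variable, and its positions are *tokens*. The *events* of the skeleton are an origin $o$ and the ends of the tokens. A token starts at the end of its predecessor, or at $o$ if it is first. A *schedule* maps events to integers.

The end $C$ of an uncontrollable token is a *contingent* event. We write $A_C$ for the start of that token and $[l_C,u_C]$ for the duration interval of its value. All other events are *controllable*.

A *synchronisation rule* has the form
$$a_0[x_0=v_0]\to E_1\vee\dots\vee E_k\qquad\text{or}\qquad\top\to E_1\vee\dots\vee E_k,$$
where each *statement* $E_i$ has the form $\exists a_1[x_1=v_1]\dots a_n[x_n=v_n].\,\mathcal C$. The *terms* of a statement are $o$ and the expressions $\mathrm{start}(a)$ and $\mathrm{end}(a)$ for all its token names, including the *trigger* $a_0$. The clause $\mathcal C$ is a conjunction of *atoms* $q-p\le c$, where $p,q$ are terms and $c\in\mathbb Z$. Every atom of [9], pointwise atoms included, is a conjunction of at most two such inequalities.

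A rule is *qualitative* if it only compares token endpoints by $\le$ and $=$. It is *disjunction-free* if it has one statement. We write "$a$ meets $b$" for $\mathrm{end}(a)=\mathrm{start}(b)$, "$a$ equals $b$" for equality of both endpoints, and "$a$ during $b$" for $\mathrm{start}(b)\le\mathrm{start}(a)\wedge\mathrm{end}(a)\le\mathrm{end}(b)$.

**Definition 3 (Matches and solutions).** A *match* of a statement maps its token names to tokens with the prescribed variables and values. It thereby maps terms to events. It *holds* in a schedule if the times of those events satisfy the clause.

An *obligation* is a rule without a trigger, or a rule together with a token that has the variable and value of its trigger. A match *for* the obligation is a match of one of the statements of the rule that sends the trigger, if any, to that token.

A schedule $s$ is a *solution* if $s(o)=0$, it respects all duration intervals, and every obligation has a match that holds in $s$.

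### 2.2 Timeline-based planning with uncertainty

A *flexible plan* consists of a skeleton, bounded intervals for the duration and the end time of each token, and a finite set of atoms over its events. Its *instances* are the schedules with $s(o)=0$ that satisfy all these constraints.

A *problem with uncertainty* is a tuple $P=(SV_C,SV_E,S,\mathcal O)$. Here $SV_C$ and $SV_E$ are the controlled and external variables, and $S$ is a set of rules. The *observation* $\mathcal O$ is a flexible plan over $SV_E$, which we assume to have an instance. All values of external variables are uncontrollable. We put $SV=SV_C\cup SV_E$.

**Definition 4 (Flexible solution plan).** A flexible plan over $SV$ is a *flexible solution plan* for $P$ if:

1. it contains the timelines and constraints of $\mathcal O$;
2. every uncontrollable token of a controlled variable has the full duration interval of its value;
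3. it has an instance, and every instance is a solution.

In [9], condition 2 also covers external tokens, where it is a condition on the input alone. Condition 3 is phrased there over the instances of the timelines, without the atoms. We take it over the instances of the whole plan; Theorem 6 holds under either reading.

A *situation* gives a duration to every uncontrollable token. Tokens of controlled variables take their durations independently, from the intervals of their values. The durations of external tokens must jointly form an instance of $\mathcal O$. A flexible solution plan has finitely many situations.

**Definition 5 (Controllability).** A *strategy* $\sigma$ maps each situation $\omega$ to a schedule $\sigma(\omega)$ with origin at $0$ and with the durations prescribed by $\omega$. These schedules are its *outcomes*.

- It is *dynamic* if, for every $t$, two outcomes that have the same contingent events before $t$, at the same times, have the same controllable events at $t$.
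- It is *strong* if each controllable event has the same time in all outcomes.

A flexible solution plan is *weakly controllable* if some strategy has only instances of the plan as outcomes. It is *dynamically* or *strongly controllable* if that strategy can be chosen dynamic or strong.

Every strong strategy is dynamic. We often describe a dynamic strategy as a controller that chooses the events to execute at time $t$ from what happened strictly before $t$. This is the reaction delay adopted in [5, 9].

## 3 Limitations of arbitrary flexible plans

Under Definition 4, the durations chosen by the environment may determine which disjunct of a rule is used. A single skeleton can then be forced to pass two different tests, which is enough for undecidability.

**Theorem 6.** *For each of strong, dynamic and weak controllability, it is undecidable whether a problem with uncertainty has a controllable flexible solution plan. This holds with two controlled variables and no external ones.*

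*Proof.* We reduce from Post's correspondence problem [15]. Given pairs $(\alpha_i^1,\alpha_i^2)$ of non-empty binary words, $1\le i\le n$, it asks for a non-empty sequence $i_1,\dots,i_N$ with $\alpha^1_{i_1}\cdots\alpha^1_{i_N}=\alpha^2_{i_1}\cdots\alpha^2_{i_N}$.

Variable $x$ has controllable values $0,1$ of duration $1$. Variable $y$ has uncontrollable values $1,\dots,n$, where $i$ has duration interval $[\min_h|\alpha_i^h|,\max_h|\alpha_i^h|]$. Both variables also have a controllable value $\#$ of duration $[1,\infty]$. Nothing may follow $\#$, and all other transitions are allowed.

For $h\in\{1,2\}$, let $\mathit{Dev}_h$ say that, for some $i$, a token $y=i$ has duration at most $|\alpha_i^h|-1$ or at least $|\alpha_i^h|+1$. This is a disjunction of $2n$ statements. One rule requires a token $y=i$ for some $i$. For each $h$ and $i$, writing $\alpha_i^h=v_1\cdots v_m$, we add
$$
\begin{aligned}
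a[y=i]&\to\mathit{Dev}_h\vee\exists c_1[x=v_1]\dots c_m[x=v_m].\ \mathrm{start}(a)=\mathrm{start}(c_1)\wedge\textstyle\bigwedge_{j<m}c_j\text{ meets }c_{j+1},\\
\top&\to\mathit{Dev}_h\vee\exists a[x=\#]\,b[y=\#].\ \mathrm{start}(a)=\mathrm{start}(b).
\end{aligned}
$$

Suppose that $i_1,\dots,i_N$ solves the instance, with common word $w$. Take the timelines $w\#$ and $i_1\cdots i_N\#$. Consider any schedule with origin $0$ that respects the durations. For each $h$, either $\mathit{Dev}_h$ holds, or every token $y=i$ lasts $|\alpha_i^h|$ and the other disjuncts hold. So every such schedule is a solution, and the plan needs no atoms. Ending both $\#$ tokens at one sufficiently late time is a strong strategy.

Conversely, take a weakly controllable plan. For each $h$, consider the situation where every token $y=i$ lasts $|\alpha_i^h|$. Its outcome is a solution in which $\mathit{Dev}_h$ fails. The rules then force the timelines to be $w\#$ and $i_1\cdots i_N\#$, with $N\ge1$ and $w=\alpha^h_{i_1}\cdots\alpha^h_{i_N}$. The skeleton is the same for both values of $h$, so it solves the instance. ∎

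## 4 Committed flexible plans

A planner usually resolves an obligation by choosing a match and adding its atoms to the plan. Satisfaction of rules by a flexible plan is defined in this way in [5]. The plans of the previous section need not have this form.

**Definition 7 (Committed plan).** A flexible solution plan is *committed* if every obligation has a match that holds in all instances.

Requiring the atoms of these matches to be listed in the plan gives the same existence problem, since adding them does not change the instances. It is convenient to work directly with a skeleton and a strategy.

**Definition 8 (Robust solution).** Let $W$ be a skeleton that agrees with $\mathcal O$ on the external variables, and in which uncontrollable tokens of controlled variables have finite maximum durations. Let $\sigma$ be a strategy for $W$. A match is *robust* if it holds in all outcomes of $\sigma$. The pair $(W,\sigma)$ is a *robust solution* if all outcomes respect the duration intervals and every obligation has a robust match.

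**Lemma 9.** *A problem has a committed weakly controllable plan if and only if it has a robust solution. The same holds for dynamic and strong controllability, with $\sigma$ dynamic and strong, respectively.*

*Proof.* A committed plan and its strategy form a robust solution. Conversely, given $(W,\sigma)$, keep $\mathcal O$ for the external variables. On the other timelines, give uncontrollable tokens their full duration intervals, and give each controllable token the least interval containing its durations in the outcomes. Obtain the end-time intervals by summing these bounds. Add as atoms the duration bounds of all tokens and the clause of one robust match for each obligation. Every outcome is an instance, and every instance is a solution through the chosen matches. ∎

### 4.1 Counting with uncertainty

Let $F_0(n)=n+1$, let $F_{j+1}(n)=F_j^{n+1}(n)$, and let $F_\omega(n)=F_{n+1}(n)$. The class ACKERMANN consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness is under primitive recursive reductions [16].

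A *counter machine* has counters $0,\dots,k-1$, with $k\ge2$, and a finite directed graph of instructions. There are two distinguished instructions, $\mathit{init}$ and $\mathit{halt}$, and the latter has no successor. Each instruction $\iota$ has a set $Z_\iota$ of counters tested for zero and an update $\delta_\iota\in\{-1,0,1\}^k$.

A *run* is a path $\iota_0,\dots,\iota_N$ from $\mathit{init}$ to $\mathit{halt}$, together with vectors $c_0,\dots,c_N\in\mathbb N^k$ such that $c_n$ vanishes on $Z_{\iota_n}$. The run is *exact* if $c_{n+1}=c_n+\delta_{\iota_n}$ for all $n<N$. It is *gainy* if $c_{n+1}\ge c_n+\delta_{\iota_n}$ for all $n<N$.

Existence of an exact run is undecidable [12]. Existence of a gainy run is ACKERMANN-hard. Indeed, control-state reachability from the zero configuration is ACKERMANN-hard for lossy counter machines [17; 16, §3.2], and a lossy run read backwards, with updates negated, is a gainy run.

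Given a machine $\mathcal M$, we build a problem $P_{\mathcal M}$ without external variables. A counter value $c$ is represented by a token of duration $c+3$, called a *block*. A configuration is represented by $k$ consecutive blocks. A chain of uncontrollable tokens must cover each block, and a later token on the same timeline must fit inside the next block for that counter. A longer first block produces more uncertainty, and so forces a longer second block.

Indices $j$ are taken modulo $2k$. Three variables have only controllable values:

- The clock $z$ repeats a single value $\mathit{tick}$ of duration $1$.
- The index $x$ has values $j$, durations $[1,\infty]$, and transitions $j\to j+1$.
- The program $w$ has values $\mathit{first}$ and $\mathit{last}$ of duration $1$, and block values $(\iota,j)$. A block has duration $[3,3]$ if $j\bmod k\in Z_\iota$, and $[3,\infty]$ otherwise.

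The transitions of $w$ are as follows. First, $\mathit{first}\to(\mathit{init},0)$. If $k\nmid j+1$, then $(\iota,j)\to(\iota,j+1)$. If $k\mid j+1$, then $(\iota,j)\to(\iota',j+1)$ for each successor $\iota'$ of $\iota$, and $(\mathit{halt},j)\to\mathit{last}$.

For each $j$ there is also a variable $y_j$ with the following values, where $\delta\in\{-1,0,1\}$.

| Value | $\mathit{idle}$ | $\mathit{head}_\delta$ | $\mathit{drift}$ | $\mathit{turn}$ | $\mathit{carry}$ | $\mathit{tail}$ |
|---|---|---|---|---|---|---|
| Duration | $[1,\infty]$ | $2-\delta$ | $[1,2]$ | $1$ | $1$ | $2$ |

Only $\mathit{idle}$ is controllable. The transitions make $y_j$ alternate between a single $\mathit{idle}$ token and a *round* of the form
$$\mathit{head}_\delta\ \mathit{drift}^*\ \mathit{turn}\ \mathit{carry}^*\ \mathit{tail}.$$
For all $\iota$, $j$ and $\delta$, we have the rules
$$
\begin{aligned}
\text{(R1)}&&\top&\to\exists a[w=\mathit{first}]\,b[w=\mathit{last}].\ \top,\\
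\text{(R2)}&&a[w=(\iota,j)]&\to\exists b[x=j]\,c[z=\mathit{tick}].\ a\text{ equals }b\wedge\mathrm{end}(a)=\mathrm{end}(c),\\
\text{(R3)}&&h[y_j=\mathit{head}_\delta]&\to\exists b[x=j].\ \mathrm{start}(h)=\mathrm{start}(b).
\end{aligned}
$$
For $\iota\ne\mathit{halt}$ and $\delta=\delta_\iota(j\bmod k)$, we add
$$
\begin{aligned}
\text{(R4)}\quad a[w=(\iota,j)]\to{}&\exists b_1[x=j+1]\dots b_k[x=j+k]\ h[y_j=\mathit{head}_\delta]\ f[y_j=\mathit{turn}]\ g[y_j=\mathit{tail}].\\
&\mathit{Chain}\wedge\mathrm{start}(h)=\mathrm{start}(a)\wedge\mathrm{end}(a)\le\mathrm{start}(f)\le\mathrm{start}(g)\wedge g\text{ during }b_k,
\end{aligned}
$$
where $\mathit{Chain}$ says that $a$ meets $b_1$ and that $b_i$ meets $b_{i+1}$ for $i<k$.

**Lemma 10.** *If $P_{\mathcal M}$ has a robust solution, then $\mathcal M$ has a gainy run. If $\mathcal M$ has a gainy run, then $P_{\mathcal M}$ has a robust solution with a strong strategy.*

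*Proof.* Take a robust solution. By (R1), the timeline of $w$ consists of $\mathit{first}$, blocks $B_0,\dots,B_{k(N+1)-1}$, and $\mathit{last}$. The block $B_m$ has value $(\iota_{\lfloor m/k\rfloor},m\bmod 2k)$, where $\iota_0,\dots,\iota_N$ is a path from $\mathit{init}$ to $\mathit{halt}$. The first block starts at time $1$. A robust match of (R2) ties the end of each block to one fixed tick. Hence each $B_m$ has the same endpoints, and the same duration $L_m$, in all outcomes.

Let $m<kN$, and consider a robust match of (R4) for $B_m$. By (R2) and $\mathit{Chain}$, the token $b_i$ coincides with $B_{m+i}$. A head strictly between $h$ and $g$ would, by (R3), start with a token $x=j$ strictly between $\mathrm{start}(B_m)$ and $\mathrm{end}(B_{m+k})$. The tokens of $x$ that start there have values $j+1,\dots,j+k$, so there is no such head. Thus $h$, $f$ and $g$ belong to one round. Let $d$ be its number of drifts.

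When all drifts last $1$, the atom $\mathrm{end}(a)\le\mathrm{start}(f)$ gives $2-\delta+d\ge L_m$. When all drifts last $2$, the tail occurs $d$ units later. It lies inside $B_{m+k}$ in both situations, so
$$L_{m+k}\ \ge\ d+2\ \ge\ L_m+\delta.$$
Therefore $c_n(i)=L_{nk+i}-3$ defines a gainy run.

Conversely, given a gainy run, lay out the blocks with durations $L_{nk+i}=c_n(i)+3$. Give $x$ the same token boundaries as $w$, and let $z$ tick until $w$ ends. For each $m<kN$, start a round of $y_{m\bmod 2k}$ at $\mathrm{start}(B_m)$, with the head required by (R4) and with
$$d=L_m-2+\delta\ \text{ drifts},\qquad \mathrm{start}(B_{m+k})-\mathrm{end}(B_m)-1\ \text{ carries}.$$
Both numbers are non-negative. If all drifts last $1$, the turn starts at $\mathrm{end}(B_m)$ and the tail starts at $\mathrm{start}(B_{m+k})$. In any other situation both are delayed by at most $d$. Since $d+2\le L_{m+k}$, the same match of (R4) always holds.

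Fill the remaining time on each $y_j$ with idle tokens, each ending when the next round starts or when $w$ ends. They have positive durations, because $k\ge2$ and because of the tokens $\mathit{first}$ and $\mathit{last}$. The other rules hold by construction, and every controllable event has a fixed time. ∎

Lemmas 9 and 10 give the lower bound.

**Theorem 11.** *Existence of a committed strongly controllable plan and existence of a committed dynamically controllable plan are ACKERMANN-hard. This holds without external variables, with qualitative disjunction-free rules, and with all finite duration bounds at most $3$.*

### 4.2 Weak controllability

A controller that knows the durations in advance can absorb uncertainty before it arises. This allows the construction to be run backwards in time, which gives the opposite inequality between blocks.

**Theorem 12.** *Existence of a committed weakly controllable plan is undecidable, even under the restrictions of Theorem 11.*

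*Proof.* Extend $P_{\mathcal M}$ with copies $y'_j$ of the variables $y_j$ in which all transitions are reversed. With the same ranges of parameters as in (R3) and (R4), add
$$
\begin{aligned}
h[y'_j=\mathit{head}_\delta]\to{}&\exists b[x=j+k].\ \mathrm{end}(h)=\mathrm{end}(b),\\
a[w=(\iota,j)]\to{}&\exists b_1[x=j+1]\dots b_k[x=j+k]\ h[y'_j=\mathit{head}_{-\delta}]\ f[y'_j=\mathit{turn}]\ g[y'_j=\mathit{tail}].\\
&\mathit{Chain}\wedge\mathrm{end}(h)=\mathrm{end}(b_k)\wedge\mathrm{end}(g)\le\mathrm{end}(f)\le\mathrm{start}(b_k)\wedge g\text{ during }a.
\end{aligned}
$$

In a robust solution, consider a robust match of the second rule for $B_m$. No token $x=j+k$ ends strictly between $\mathrm{start}(B_m)$ and $\mathrm{end}(B_{m+k})$. So $g$, $f$ and $h$ belong to one reversed round, with some number $d$ of drifts.

When all drifts last $1$, the atom $\mathrm{end}(f)\le\mathrm{start}(b_k)$ gives $d+2+\delta\ge L_{m+k}$. When all drifts last $2$, the tail occurs $d$ units earlier, since the end of $h$ is fixed. It lies inside $B_m$ in both cases, so $L_m\ge d+2$. Hence $L_{m+k}\le L_m+\delta$, and the gainy run of Lemma 10 is exact.

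Conversely, take an exact run and the solution built from it in Lemma 10. For each $m<kN$, add a reversed round on $y'_{m\bmod 2k}$ with $d=L_m-2$ drifts and as many carries as the forward round. Knowing the durations, the controller starts it so that it ends at $\mathrm{end}(B_{m+k})$. If all drifts last $1$, its turn ends at $\mathrm{start}(B_{m+k})$ and its tail ends at $\mathrm{end}(B_m)$. Otherwise both are earlier by at most $d$, so the same match holds. Idle tokens fill the remaining time as before.

The extended problem thus has a robust solution exactly when $\mathcal M$ has an exact run. ∎

## 5 Decidability and complexity

We now show that Theorem 11 is tight, for arbitrary rules and with external variables. The aim is to shorten every sufficiently long robust solution. We first separate its strategy into a controller for the past and several controllers for the future. We then combine the past at one point with the future at another.

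Fix a problem $P$. For each variable and value, add a rule triggered by that value whose clause states its duration bounds. These *duration rules* do not change the robust solutions. Let $K\ge2$ be the least integer that exceeds the absolute value of every finite constant in $P$, including those in $\mathcal O$. In a robust solution, every uncontrollable token lasts less than $K$, and every external token ends before time $K$.

Fix a robust solution $(W,\sigma)$ with $\sigma$ dynamic. Choose a situation in which all uncontrollable tokens of controlled variables have their minimum durations. Call its outcome $\nu$ the *nominal* schedule.

### 5.1 Separating the past from the future

**Definition 13 (Cut).** Let $T\ge K$. The *cut* at $T$ adds an auxiliary controllable event $*$, which occurs at time $T$ in every outcome.

- An event $Y$ is *past* if $\nu(Y)\le T$, and *future* otherwise. These sets are $\mathit{Past}_T$ and $\mathit{Fut}_T$.
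- A *link* is a future contingent event. Every other event, including every past one, is *free*.
- An *anchor* is a past event $X$ with $\nu(X)>T-K$. Its *label* is $*$ if $X=*$, and $(x,T-\nu(X))$ if it ends a token of $x$.
- An outcome is *prompt* if the token of every link has its minimum duration.

The origin is not an anchor, and distinct anchors have distinct labels. Links belong to controlled variables, so their durations can be changed independently. For an anchor $X$ and any event $Y$, define
$$M_T(X,Y)=\max\{s(Y)-s(X): s\text{ is a prompt outcome}\}.$$
Since $\nu$ is prompt, $M_T(X,Y)\ge\nu(Y)-\nu(X)$. In particular, $M_T(X,Y)\ge1$ if $Y$ is future, and $M_T(X,Y)>-K$ if $Y$ is an anchor.

Call a schedule *safe* if it satisfies every inequality $s(Y)-s(Z)\le c$ that holds in all outcomes. Robust matches hold in safe schedules. Such inequalities, and hence safety, are preserved by translation and by pointwise minimum and maximum.

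We say that two schedules *agree on $Z$ through $t$* if $\min(s(Z),t+1)=\min(s'(Z),t+1)$. That is, either they place $Z$ at the same time, or both place it after $t$.

**Lemma 14 (Changing one duration).** *Let $s$ be an outcome, $C$ a link, and $t'\in[s(A_C)+l_C,\,s(A_C)+u_C]$. There is an outcome $s'$ with $s'(C)=t'$ that agrees with $s$ on every other event through $\min(t',s(C))$.*

*Proof.* Assume $t'\ne s(C)$. Change the duration of the token of $C$ to $t'-s(A_C)$, and let $s'$ be the resulting outcome. Consider the first time $t$ at which different sets of events occur in $s$ and $s'$. Since $\sigma$ is dynamic, the controllable events at $t$ are the same.

If a contingent event occurs at $t$ in either outcome, its token started earlier, and hence at the same time in both. Unless the event is $C$, it therefore occurs at $t$ in both. So $C$ is the only difference at time $t$. It follows that $s'(A_C)=s(A_C)$, $s'(C)=t'$ and $t=\min(t',s(C))$. ∎

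The next lemma is the central step. It builds a controller for the future that measures time from a single anchor and observes only links. It behaves as though all events were at least as late as $M_T$ allows. These latest times may come from different outcomes, so they have to be combined without anticipating any duration.

**Lemma 15 (Continuation).** *For every anchor $X$ there is a map $\tau_X$ that assigns, to each choice of durations for the links, a schedule $r$ of all events with those durations, such that:*

- *(C1) the free events placed at time $t$ depend only on which links occurred before $t$, and when;*
- *(C2) $r$ is safe;*
- *(C3) $r(X)=0$, and $r(Y)\ge M_T(X,Y)$ for every event $Y$.*

*Proof.* Let $\Sigma$ be the finite set of outcomes, each translated so that $X$ occurs at $0$. Lemma 14 holds within $\Sigma$ whenever $\min(t',s(C))\ge0$. In that case the change does not move $X$, so the two outcomes receive the same translation.

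We construct $r$ by increasing time, starting from the least time that occurs in $\Sigma$. Each link occurs when its given duration has elapsed. Say that $s\in\Sigma$ is *alive at $t$* if $s(C)\le r(C)$ for every link $C$ with $r(C)<t$. The controller follows one rule:

> Execute a free event $Z$ at the first time $t$ such that $s(Z)\le t$ for all $s$ alive at $t$.

This satisfies (C1). Since $\Sigma$ is finite, every event is eventually executed. A schedule alive at $t$ was alive at all earlier times, so
$$s\text{ alive at }t\ \text{ and }\ r(Y)<t\quad\Longrightarrow\quad s(Y)\le r(Y).\tag{1}$$
Call $s$ a *survivor* if it is alive at all times. By (1), survivors satisfy $s\le r$. We show in three steps that $r$ is their pointwise maximum.

*(a) Every translated prompt outcome $s$ survives.* Otherwise, choose a link with $s(C)>r(C)$ and $r(C)$ least. Then $s$ is alive at $r(C)$, and (1) gives
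$$s(C)=s(A_C)+l_C\le r(A_C)+l_C\le r(C),$$
a contradiction. This proves the inequality in (C3). Applying it to $\nu$, we also get, for every link,
$$r(C)\ge r(A_C)+l_C\ge\nu(C)-\nu(X)\ge1.\tag{2}$$

*(b) If $s$ is alive at $t$, some survivor agrees with $s$ on free events through $t$, and on links through $t-1$.* List the links by non-decreasing $r(C)$. If $s$ is not a survivor, let $C$ be the first link with $s(C)>r(C)$. Then $r(C)\ge t$, and $s$ is alive at $r(C)$. By (1),
$$s(A_C)+l_C\le r(C)<s(C).$$
By (2) and Lemma 14, we can move $C$ to $r(C)$ while keeping agreement on all other events through $r(C)$.

Each earlier link $C'$ in the list has $s(C')\le r(C')\le r(C)$, so it does not move. The new schedule is therefore alive at $t$, has the required agreement with $s$, and can only exceed $r$ on links later in the list. Repeating this step gives a survivor.

*(c) For every event $Z$, some survivor has $s(Z)=r(Z)$.* Suppose first that $Z$ is free, and let $t=r(Z)-1$. Since $Z$ was not executed at $t$, some schedule alive at $t$ places it after $t$. By (b), so does some survivor. That survivor places it at $r(Z)$.

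For a link $C$ we use induction along its timeline. Some survivor has $s(A_C)=r(A_C)$. Among these, choose one that maximises $t=s(C)$. By (2), $t\ge1$. Suppose that $t<r(C)$. Then $t+1\le s(A_C)+u_C$, so Lemma 14 gives $s'\in\Sigma$ with $s'(C)=t+1$ that agrees with $s$ on the other events through $t$.

A link $C'$ with $r(C')\le t$ differs from $C$ and has $s(C')\le r(C')\le t$, so it has not moved. Thus $s'$ is alive at $t+1$. By (b), some survivor agrees with $s'$ on all events through $t$. It places $A_C$ at $r(A_C)$ and $C$ after $t$, contradicting the choice of $s$.

Hence $r$ is a pointwise maximum of members of $\Sigma$. It is therefore safe, and $r(X)=0$. ∎

We also need a controller for the past whose times are bounded independently of the rest of the plan. Put $\beta_T=3K\,|\mathit{Past}_T|$.

**Lemma 16 (Prefix).** *There is a dynamic strategy $\pi_T$ for the past events alone, which is strong if $\sigma$ is strong, such that each of its outcomes $s$ satisfies:*

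- *(P1) every inequality $s(Y)-s(Z)\le c$ between past events, with $c\ge-K$, that holds in all prompt outcomes of $\sigma$;*
- *(P2) $s(Y)-s(X)\le\beta_T$ for every anchor $X$ and past event $Y$.*

*Proof.* Run $\sigma$, observing the past contingent events and simulating the future events, with minimum durations for links. This is a dynamic strategy for the past, and it satisfies (P1).

If $\sigma$ is strong, so is this strategy. A past event is separated from the last controllable event at or before it on its timeline, possibly $o$, by fewer than $|\mathit{Past}_T|$ uncontrollable tokens. Its time therefore differs from its nominal time by at most $K|\mathit{Past}_T|$. Since $\nu(Y)-\nu(X)<K$, property (P2) follows.

Otherwise, in each outcome, shorten to $K$ every gap longer than $K$ between consecutive times of past events. All times now lie in $[0,K|\mathit{Past}_T|]$, which gives (P2). A difference $s(Y)-s(Z)$ either does not increase or remains at most $-K$, so (P1) is preserved. No past uncontrollable token spans a shortened gap, so their durations are unchanged.

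The new strategy is still dynamic. After $K-1$ steps without a past event, no uncontrollable token with a past end is running. The controller can then advance its simulation to the next past events, which are all controllable, and execute them at the next step. ∎

Write $\operatorname{med}$ for the median of three numbers. For an anchor $X$ and a past event $Y$, let
$$\bar M_T(X,Y)=\operatorname{med}\bigl(-K,\ M_T(X,Y),\ \beta_T\bigr).$$
This value does not decrease as $Y$ moves forward along a timeline. By Lemma 16, every outcome $s$ of $\pi_T$ satisfies
$$s(Y)-s(X)\ \le\ \bar M_T(X,Y)\ \le\ \max\bigl(M_T(X,Y),-K\bigr).\tag{3}$$

### 5.2 Removing the middle of a plan

Arbitrarily many matches may connect the two sides of a cut. We show that a bounded number of them can represent all the others.

The *type* of a match at $T$ records its rule and statement, and classifies the image of each term. The image is recorded as future, as an anchor with a given label, or as a past event that is not an anchor. We order the matches of a statement by comparing, for each token name, the positions of its images on their timeline.

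**Lemma 17 (Extremal matches).** *If some robust match has type $\theta$ at $T$, then there are a least one $m^-_{T,\theta}$ and a greatest one $m^+_{T,\theta}$.*

*Proof.* Given two such matches, send each name to the later of its two images. In every outcome, the time of each term is then the maximum of its two previous times. The new match is therefore robust. Each term is sent to one of its two previous images, so the type is unchanged. The same argument applies to the earlier images, and there are finitely many matches. ∎

**Definition 18 (Profile).** The *profile* of the cut at $T$ has two parts.

- The *finite part* consists of the set of anchor labels and the set of types of robust matches.
- The *numeric part* lists $\bar M_T(X,Y)$ for all anchors $X,Y$. It also lists $\bar M_T(X,m^\pm_{T,\theta}(p))$ for every anchor $X$, every type $\theta$ in the finite part, and every term $p$ that $\theta$ classifies as past.

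Entries are indexed by labels, types, terms and signs. We write $T_1\preceq T_2$ if the two finite parts are equal and each numeric entry at $T_1$ is at most the corresponding entry at $T_2$.

**Lemma 19 (Splicing).** *Let $T_1<T_2$ and $T_1\preceq T_2$. Let $W'$ be obtained from $W$ by deleting the tokens whose nominal ends lie in $(T_1,T_2]$. Then there is a robust solution $(W',\sigma')$ with $\sigma'$ dynamic. If $\sigma$ is strong, so is $\sigma'$.*

*Proof.* Subscripts $1$ and $2$ refer to the two cuts. For a label $X$, let $X_1$ and $X_2$ be the anchors with that label.

*The skeleton.* A token *crosses* a cut if its start is past and its end is future. Each timeline has at most one such token. The types of the duration rules record whether it exists, its value, and the classification of its start.

Thus a timeline has crossing tokens at both cuts or at neither. In the first case they have the same value, and in $W'$ the token crossing $T_2$ starts at the event where the token crossing $T_1$ started. In the second case the timeline is unchanged; this applies to all external timelines. So $W'$ is a skeleton that agrees with $\mathcal O$. Apart from the auxiliary event $*_1$, its events are $\mathit{Past}_1\cup\mathit{Fut}_2$.

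If the crossing tokens of a timeline are uncontrollable, they last less than $K$. Their starts are then anchors, and have the same label.

*The strategy.* The controller runs $\pi_{T_1}$ on $\mathit{Past}_1$, obtaining a schedule $s$. For each label $X$, it also simulates a copy of the continuation $\tau_{X_2}$ of the second cut, with local time $0$ placed at $s(X_1)$. Let $r_X$ be the schedule produced by this copy, and let $\rho_X=s(X_1)+r_X$ be its translation to real time.

Let $s'$ be the real schedule of $W'$. It equals $s$ on $\mathit{Past}_1$. The controller executes a controllable event of $\mathit{Fut}_2$ as soon as some copy does. In copy $X$, it lets a link $C$ occur at
$$\rho_X(C)=\operatorname{med}\bigl(\rho_X(A_C)+l_C,\ s'(C),\ \rho_X(A_C)+u_C\bigr),\tag{4}$$
where $A_C$ is the start of its token in $W$. In words, the simulated token ends once its minimum duration has elapsed and the real token has ended, or at its maximum duration if that comes first.

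These rules define $s'$ and the copies by induction on time. Whether a simulated link occurs by time $t$ depends on the real links only through what they do up to $t$. By (C1), the decisions of a copy at $t$ need only the real events before $t$ and its offset $s(X_1)$. By (C3), a copy has no future event at local time $0$ or earlier. That part of its run is therefore fixed in advance, and the copy is first needed at time $s(X_1)+1$, when $X_1$ has been observed. Hence the resulting strategy $\sigma'$ is dynamic.

*The real schedule is the minimum of the copies.* Let $U\in\mathit{Past}_1$ and $V\in\mathit{Past}_2$. By (3) and (C3),
$$\bar M_1(X_1,U)\le\bar M_2(X_2,V)\quad\Longrightarrow\quad s(U)\le\max\bigl(\rho_X(V),\ s(X_1)-K\bigr).\tag{5}$$
The premise holds for $U=Y_1$ and $V=Y_2$, for any label $Y$. Since $r_X(Y_2)\ge M_2(X_2,Y_2)>-K$, we obtain $s(Y_1)\le\rho_X(Y_2)$. Equality holds for $X=Y$. Therefore
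$$s'(Y_1)=\min_X\rho_X(Y_2)\qquad\text{for every label }Y.\tag{6}$$
We claim that also
$$s'(Z)=\min_X\rho_X(Z)\qquad\text{for every }Z\in\mathit{Fut}_2.\tag{7}$$
For controllable events this is the definition. For a link $C$, let $a$ be the real start time of its token in $W'$. We have $a=\min_X\rho_X(A_C)$, by (6) if the token crosses the cut and by induction along the timeline otherwise. The right-hand side of (4) is non-decreasing in $\rho_X(A_C)$, so
$$\min_X\rho_X(C)=\operatorname{med}\bigl(a+l_C,\ s'(C),\ a+u_C\bigr)=s'(C).$$

Suppose that $\sigma$ is strong, and let $Z\in\mathit{Fut}_2$ be controllable. Its distance from $*_2$ is $\nu(Z)-T_2$ in all outcomes of $\sigma$, and hence in every $\rho_X$, by (C2). Equations (6) and (7) give $s'(Z)=s(*_1)+\nu(Z)-T_2$. As $\pi_{T_1}$ is strong, so is $\sigma'$.

*The matches.* Each obligation of $W'$ is an obligation of $W$, and has a robust match $m$ there. We choose two robust matches $m_1,m_2$ such that the type of $m_1$ at $T_1$ equals the type of $m_2$ at $T_2$.

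- If the obligation has a trigger token that ends in $\mathit{Fut}_2$, let $\theta$ be the type of $m$ at $T_2$. Put $m_1=m^-_{T_1,\theta}$ and $m_2=m$.
- Otherwise, let $\theta$ be the type of $m$ at $T_1$. Put $m_1=m$ and $m_2=m^+_{T_2,\theta}$.

Call a term past or future according to $\theta$. In the first case $m^-_{T_2,\theta}\le m_2$, and in the second $m_1\le m^+_{T_1,\theta}$. The order on profiles and the monotonicity of $\bar M$ along timelines thus give
$$\bar M_1(X_1,m_1(p))\le\bar M_2(X_2,m_2(p))\qquad\text{for all labels }X\text{ and past terms }p.\tag{8}$$

Define a match $m'$ in $W'$ by sending a name $a$ to $m_1(a)$ if $\mathrm{end}(a)$ is past, and to $m_2(a)$ otherwise. It sends the trigger to the required token. It sends each past term $p$ to $m_1(p)$ and each future term $p$ to $m_2(p)$. For a name with a past start and a future end, this follows from the description of crossing tokens above.

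It remains to check each atom $q-p\le c$ in $s'$. Recall that $|c|<K$.

1. *Both terms are past.* The atom holds by (P1), since $m_1$ is robust.
2. *Both terms are future.* Each $\rho_X$ is safe, so it satisfies the atom under $m_2$. Their minimum does too, and (7) applies.
3. *The term $p$ is past and $q$ is future.* Then $\nu(m_2(p))\ge\nu(m_2(q))-c>T_2-K$. So $m_1(p)$ and $m_2(p)$ are anchors with the same label. The argument of case 2 applies, using (6) for $p$.
4. *The term $p$ is future and $q$ is past.* Fix a label $X$. Safety gives $\rho_X(m_2(q))\le\rho_X(m_2(p))+c$. Since $r_X(m_2(p))\ge1$, we also have $s(X_1)-K\le\rho_X(m_2(p))+c$. By (5) and (8), it follows that $s(m_1(q))\le\rho_X(m_2(p))+c$. Take the minimum over $X$ and use (7).

The match $m'$ does not depend on the situation, so it is robust. The obligations include those of the duration rules. Hence $(W',\sigma')$ is a robust solution. ∎

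### 5.3 The algorithm

A sequence $v_0,v_1,\dots$ in $\mathbb N^d$ is *bad* if there are no $i<j$ with $v_i\le v_j$ componentwise. We use the following form of the length bounds for Dickson's lemma [7; 16, §§3.2 and 4.1]:

> There is a primitive recursive function $p$ such that every bad sequence in $\mathbb N^d$ with $\|v_i\|_\infty\le e\,(i+1)$ for all $i$ has length at most $F_\omega(p(d+e))$.

**Theorem 20.** *Over discrete time and with no horizon bound, deciding whether a problem with uncertainty has a committed dynamically controllable flexible solution plan is ACKERMANN-complete. The same holds for strong controllability. When such a plan exists, a plan and its strategy can be computed within the same time bound.*

*Proof.* Hardness is Theorem 11. For membership we use Lemma 9. Suppose that a robust solution with a strategy of the required kind exists, and take one with the fewest tokens. Let $T_0<T_1<\cdots$ be the nominal end times of its tokens that are at least $K$. By Lemma 19, there are no $i<j$ with $T_i\preceq T_j$.

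There are at most $1+K|SV|$ labels, and hence exponentially many types in $|P|$. The numeric part of a profile has exponentially many entries. The number $R$ of possible finite parts is at most doubly exponential. Moreover,
$$|\mathit{Past}_{T_i}|\le2+|SV|\,(K+i),$$
and the entries at $T_i$ lie in $[-K,\beta_{T_i}]$.

Number the finite parts from $1$ to $R$, and encode number $f$ by the two coordinates $(f,R-f)$. Append the numeric entries, increased by $K$ and padded with zeros to a common length. The profiles become a bad sequence in $\mathbb N^d$ with $\|v_i\|_\infty\le e(i+1)$, where $d$ and $e$ are elementary in $|P|$. The skeleton therefore has at most
$$\ell=|SV|\,\bigl(K+F_\omega(p(d+e))\bigr)$$
tokens.

The algorithm enumerates all skeletons with at most $\ell$ tokens that meet the conditions of Definition 8, and all choices of one match per obligation. It tests whether some strategy makes the chosen matches robust.

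In the strong case, this is a finite system of integer difference constraints in the unknowns $\sigma(\omega)(Z)$. In the dynamic case, shortening gaps as in Lemma 16, now among all events, shows that times up to $K\ell$ suffice. All strategies with such times can be enumerated and checked.

The total time is elementary in $\ell$ and $|P|$, which keeps it within ACKERMANN [16, Lemma 4.6]. The proof of Lemma 9 turns the robust solution found into a plan. ∎

Some formulations require all timelines to end together. This changes none of the results. The plans built in Sections 3 and 4 have that property. Splicing preserves it by (C2) and (7), and the algorithm can add it to the constraints it tests.

The reductions also limit what can be achieved by bounding the size of a plan in advance.

**Corollary 21.** *Among problems that have a committed dynamically controllable plan, the number of tokens in a smallest such plan has no primitive recursive bound in the size of the problem. For arbitrary dynamically controllable flexible plans, it has no computable bound.*

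*Proof.* A primitive recursive bound could replace $\ell$ in the algorithm above. This would give a primitive recursive decision procedure, contradicting Theorem 11. In the reduction of Theorem 6, a plan spells out a solution of the correspondence problem. A computable bound on its size would make that problem decidable. ∎

For every problem in Corollary 21, the controller wins the associated timeline-based game [9], and a winning controller can be built in doubly exponential time [1].

## 6 Conclusions and future work

We classified the existence of controllable flexible plans over discrete time without a horizon bound. For arbitrary flexible plans, all three forms of controllability are undecidable. For committed plans, strong and dynamic controllability are Ackermann-complete, while weak controllability is undecidable. The difference comes from the direction of time. A dynamic controller can absorb uncertainty only after it arises, which makes the splicing argument possible. A controller that knows the future can absorb it in both directions, and so can be forced to count exactly.

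The Ackermann lower bound uses a growing number of state variables, and the exact complexity for a fixed number remains open. Theorem 6 leaves open the case of a single variable. It would also be useful to know whether splicing extends to controllers that react instantaneously, and to action-based plans with uncontrollable durations.
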